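# WHICH EDGES CAN ENTER AN OPTIMUM MATCHING?

Claude

*Autonomous unpublished manuscript*

Suppose that the weights on a prescribed nonempty set $A$ of edges may change arbitrarily, that $A$ has $k$ ends, and that ties are broken lexicographically. We prove that at each vertex at most $k$ edges outside $A$ ever occur in the optimum perfect matching. The bound can be attained simultaneously at all vertices other than the ends of $A$. For rational weights, a subgraph of maximum degree at most $k$ containing all these edges can be found in polynomial time. Although there may be $2^{k-1}$ different optima, their restrictions to the edges outside $A$ span an affine space of dimension at most $\binom k2$. If all weights at one further vertex may also change, then $O(kn)$ edges are used, where $n$ is the number of vertices; with two such vertices, every edge may be used. In bipartite graphs, the bound $k$ improves to one more than the size of a smallest vertex cover of $A$, except at a number of vertices bounded in terms of $k$.

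*Key words:* Optimum Matching, Post-Optimality, Sparse Subgraphs, Pfaffians, Path-Matchings.

## 1. Introduction

Let $G=(V,E)$ be a loopless graph on $n$ vertices which has a perfect matching, and let $c=(c_j:j\in E)$ be a vector of real weights. Fix a nonempty set $A\subseteq E$. A *change* is a weight vector $c'$ which agrees with $c$ outside $A$. For each change, let $M(c')$ be the perfect matching of maximum weight, ties being broken lexicographically. We call an edge of $E\setminus A$ *live* if it belongs to $M(c')$ for some change $c'$.

Cunningham and Marsh [6, Section 7] showed that their primal algorithm recovers an optimum after a change by growing at most $|U|$ alternating trees, where $U$ is any set of vertices covering $A$. Each tree is grown in the whole of $G$. We ask how much of $G$ is really needed when $A$ is known in advance. How many edges can be live, and how different can the matchings $M(c')$ be?

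If $A$ has $k$ ends, there can be $2^{k-1}$ different sets $M(c')\setminus A$, so simply taking their union gives a bound exponential in $k$. We show that the true maximum number of live edges at a vertex is $k$. For rational weights, a subgraph which obeys this bound and contains every live edge can be constructed deterministically in polynomial time. All later post-optimality problems can then be solved exactly on at most $\frac12k(n-1)+|A|$ edges.

The closest earlier results known to us concern bipartite graphs and flows. Sturmfels and Zelevinsky [13] showed that the optimal assignments in the $d\times d$ submatrices of a generic $d\times m$ weight matrix together use $m-d+1$ entries of each row. Bilò et al. [3] showed that $p(n-1)$ arcs suffice to preserve cheapest systems of $p$ arc-disjoint paths from one source to every vertex. For general graphs without weights, Assadi et al. [2] and Wahlström [14] use skew-symmetric matrices to summarize the behaviour of matchings at $k$ terminals. Eppstein and Vazirani [9] treat weights for at most three terminals. Our algebraic arguments are related to those of [2], [13] and [14], and use Pfaffians over a valued field in the manner of Dress and Wenzel [7].

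Sections 2 and 3 are preliminary. The degree bound is proved in Section 4, and the algorithm is given in Section 5. In Section 6 we show that the sets $M(c')\setminus A$ span an affine space of dimension at most $\binom k2$, whatever the size of $G$. Section 7 combines this with shrinking to treat changes of all the weights at a vertex. In Section 8 we show that, for bipartite graphs with $A$ fixed and $n$ large, the extremal number of live edges is governed by the parameter $|U|$ of [6]. Apart from standard algebra and linear programming, the only result we assume is the path-matching algorithm of Cunningham and Geelen [5].

## 2. Preliminaries: Changes of weights

As in [6], $\delta(S)$ and $\gamma(S)$ are the sets of edges with exactly one end and with both ends in $S$, $G\times S$ is obtained by shrinking $S$, and $x(F)=\sum(x_j:j\in F)$. We write $V(F)$ for the set of ends of an edge set $F$, and $\chi(F)$ for its incidence vector. Put $R=V(A)$ and $k=|R|$.

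Number the edges. The *best* perfect matching of a graph is the one whose incidence vector is lexicographically greatest among those of maximum weight. Some such rule is necessary, since all perfect matchings might have equal weight.

**(1) Proposition.** *The sets $M(c')\setminus A$ are exactly the best perfect matchings of the graphs $(G-A)-V(N)$, where $N\subseteq A$ is a matching for which that graph has a perfect matching.*

**Proof.** Let $N=M(c')\cap A$. Replacing $M(c')\setminus A$ by a better perfect matching of $(G-A)-V(N)$ would improve $M(c')$, so there is none. Conversely, given $N$ as in the statement, we force $M(c')\cap A=N$ by using very large weights on $N$ and very negative weights on $A\setminus N$.

**(2) Normalization.** From each class of parallel edges of $G-A$, keep only the heaviest, preferring the lowest-numbered. Join every non-adjacent pair by an artificial edge of sufficiently negative weight. Call the resulting complete graph $K$.

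Add $\epsilon^j$ to the weight of its $j$th edge, with $\epsilon>0$ small. Then perturb the weights by much less, so that they become linearly independent over $\mathbb Q$. We still call them $c$.

For every set $X\subseteq V$ of even cardinality, $K-X$ now has a unique optimal perfect matching $M_X$. It is the best perfect matching of $(G-A)-X$ whenever that graph has one. By (1), it suffices to study the matchings $M_X$.

**(3)** No component of $M_X\triangle M_Y$ is a polygon. Otherwise, exchanging the two matchings on that polygon would preserve the sum of their weights, contrary to uniqueness.

## 3. Preliminaries: Pfaffians

Associate an indeterminate $t_{vw}=t_{wv}$ with each edge of $K$, and order $V$. The Tutte matrix $T$ has zero diagonal and $T_{vw}=t_{vw}=-T_{wv}$ for $v<w$. We write $T[I,J]$ for its submatrix with rows $I$ and columns $J$, and $T[I]$ for $T[I,I]$. Empty determinants and Pfaffians equal 1.

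For a nonzero polynomial $g\in\mathbb Q[t]$, let $\lambda(g)$ be the exponent vector of its heaviest monomial, where $t^a$ has weight $c\cdot a$. This monomial is unique by (2). Since $\lambda(gh)=\lambda(g)+\lambda(h)$, we can extend $\lambda$ to nonzero rational functions. Put $\deg g=c\cdot\lambda(g)$ and $\deg0=-\infty$. Then

$$\deg(gh)=\deg g+\deg h,\qquad \deg(g+h)\le\max(\deg g,\deg h). \tag{4}$$

The monomials of a principal Pfaffian of $T$ correspond to perfect matchings. Thus $T[Z]$ is nonsingular for every even set $Z$, and

$$\lambda(\operatorname{Pf}T[V\setminus X])=\chi(M_X). \tag{5}$$

Jacobi's formula for complementary minors, together with $\det=\operatorname{Pf}^2$, gives, for even sets $Y\subseteq Z$,

$$\operatorname{Pf}\bigl((T[Z]^{-1})[Y]\bigr)=\pm\frac{\operatorname{Pf}T[Z\setminus Y]}{\operatorname{Pf}T[Z]}. \tag{6}$$

## 4. Live edges at a vertex

**(7) Theorem.** *Each vertex $v$ is incident with at most $|R\setminus\{v\}|$ live edges. In particular, at most $\frac12k(n-1)$ edges are live.*

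We prove this by locating the possible partners of $v$. Put
$$J=V\setminus\{v\},\qquad I=J\setminus R,\qquad m=|J|-|I|=|R\setminus\{v\}|\ge1.$$
The rows of $T[I,J]$ are linearly independent. Indeed, $T[I]$ is nonsingular if $|I|$ is even, and $T[I\cup\{r\}]$ is nonsingular for $r\in J\setminus I$ if $|I|$ is odd.

For $D\subseteq J$ with $|D|=m$, define
$$\varphi(D)=\sum(c_{vw}:w\in D)+\deg\det T[I,J\setminus D].$$
By the independence of the rows, the maximum of $\varphi$ is finite. Theorem (7) follows from (1) and the next lemma.

**(8) Lemma.** *Let $D$ maximize $\varphi$. For every even $X\subseteq R\setminus\{v\}$, the partner of $v$ in $M_X$ belongs to $D$.*

**Proof.** Let $b$ be column $v$ of $T[V\setminus X]^{-1}$, extended by zeros on $X$. The inverse is skew-symmetric, so $b_v=0$. Since $I$ is disjoint from $X\cup\{v\}$, the restriction of $b$ to $J$ satisfies $T[I,J]b=0$.

Put $z_w=t_{vw}b_w$ for $w\in J$. If $w\in X$, then $z_w=0$. Otherwise, (5) and (6) give
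$$\deg z_w=c_{vw}+c(M_{X\cup\{v,w\}})-c(M_X).$$
This is zero when $vw\in M_X$ and negative otherwise. Hence the partner of $v$ is the unique coordinate at which $z$ has maximum degree.

Obtain $C$ from $T[I,J]$ by dividing each column $w$ by $t_{vw}$. Then $Cz=0$, and for every $m$-subset $D'$ of $J$,
$$\deg\det C[I,J\setminus D']=\varphi(D')-\sum(c_{vw}:w\in J).$$
Thus $\det C[I,J\setminus D]$ has the greatest degree among the maximal minors of $C$. By Cramer's rule, for each $w\in J\setminus D$,
$$z_w=\sum(\alpha_{wx}z_x:x\in D),$$
where each $\alpha_{wx}$ is, up to sign, a maximal minor of $C$ divided by $\det C[I,J\setminus D]$. Therefore $\deg\alpha_{wx}\le0$, and (4) gives
$$\deg z_w\le\max(\deg z_x:x\in D).$$
The unique coordinate of maximum degree must therefore lie in $D$.

**(9) Proposition.** *For every $k\ge2$ and every even $n\ge2k$, there is a weighted complete graph on $n$ vertices, with $A=\gamma(R)$ and $|R|=k$, in which every vertex outside $R$ meets exactly $k$ live edges.*

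**Proof.** Take vertices $1,\dots,n-1$ and $h$, and let $R=\{1,\dots,k-1,h\}$. Give $xy$ weight $-(x+y)^2$ and $hx$ weight $-2x^2$. For $0\le i<k$, let $X_i$ consist of $1,\dots,i$, together with $h$ if $i$ is odd.

A perfect matching of $G-X_i$ defines an involution $\sigma$ of $\{i+1,\dots,n-1\}$, which fixes the partner of $h$ when $h$ is present. Its weight is
$$-\tfrac12\sum_x(x+\sigma(x))^2.$$
The sum of the numbers $x+\sigma(x)$ does not depend on $\sigma$. By strict convexity, the unique optimum is $\sigma(x)=n+i-x$. As $n\ge2k$, this matching avoids $A$, so its edges are live by (1). Each vertex $x\ge k$ receives a different partner for each of the $k$ values of $i$.

## 5. The reduction algorithm

Maximizing $\varphi$ requires no symbolic computation. Let $S_1,S_2$ be disjoint stable sets of equal size in a graph. A *perfect path-matching* consists of $|S_1|$ vertex-disjoint paths from $S_1$ to $S_2$, together with a perfect matching of the remaining vertices. Its weight counts the path edges once and the matching edges twice.

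**(10) Theorem** (Cunningham and Geelen [5]). *For rational weights, a perfect path-matching of maximum weight, if one exists, can be found in polynomial time.*

Form $K^v$ from $K-v$ by deleting the edges with both ends in $R$ and adding $m$ pairwise non-adjacent copies of $v$. Each copy is joined to each $w\in J$ with weight $c_{vw}$. Let $S_1$ be the set of copies, and let $S_2=R\setminus\{v\}$.

**(11) Lemma.** *The value $\varphi(D)$ is the maximum weight of a perfect path-matching of $K^v$ in which $D$ is the set of neighbours of the copies of $v$.*

**Proof.** A nonzero term of $\det T[I,J\setminus D]$ corresponds to a bijection $\pi:I\to J\setminus D$ without fixed points. The arcs $x\to\pi(x)$ form disjoint paths from $D\cap I$ to $S_2\setminus D$, and directed cycles covering the rest of $I$.

The terms containing an odd cycle cancel in pairs: reverse the odd cycle with the least vertex.

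Consider a heaviest remaining term. Suppose that it has an even cycle of length at least four. That cycle can be replaced by cycles of length two in two ways. The two resulting terms have different weights, whose average is the original weight. This is impossible, so all its cycles have length two. Such a term is determined by its monomial, and hence is not cancelled.

Consequently, the degree of the determinant is the greatest weight of a term whose cycles all have length two. On joining the copies of $v$ bijectively to $D$, these terms become exactly the path-matchings in the statement.

**Reduction algorithm** (for rational $c$)

**(12)** Construct $K$ and scale its weights to integers. If its edges are numbered $1,\dots,e$, replace each $c_j$ by $3^ec_j+3^{e-j}$.

**(13)** For each $v$, find an optimal perfect path-matching of $K^v$. Let $D_v$ be the set of neighbours of the copies of $v$ in it.

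**(14)** Return the set $L$ of non-artificial edges $vw$ of $K$ such that $w\in D_v$ and $v\in D_w$.

**(15) Theorem.** *For rational weights, the algorithm runs in polynomial time. The set $L$ contains every live edge and has at most $|R\setminus\{v\}|$ edges at each vertex $v$.*

**Proof.** Step (12) implements the lexicographic rule and gives distinct weights to all vectors in $\{0,1,2\}^e$. A sufficiently small further perturbation, as in (2), changes no comparison between these vectors, and so need not be carried out. By (11), each $D_v$ maximizes the corresponding function $\varphi$. By (8), $L$ contains every live edge. The degree bound follows from $|D_v|=|R\setminus\{v\}|$. All weights, including the artificial ones, can be taken to have polynomial length, and (10) is applied $n$ times.

**(16)** *Post-optimality.* For every change $c'$, the graph $(V,L\cup A)$ contains $M(c')$, so its optimal perfect matchings are optimal in $G$. After solving the reduced problem once, we may apply the procedure of [6] to it for every subsequent change.

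If $A$ has no parallel edges, the reduced graph has $O(kn)$ edges. One search of the blossom algorithm, which takes $O(|E|+n\log n)$ time in Gabow's implementation [10], then takes $O(kn+n\log n)$ time. We do not claim that every edge of $L$ is live.

## 6. Linear relations among optimal matchings

Let $p(A)$ be the number of pairs of vertices which are contained in $V(N)$ for some matching $N\subseteq A$. Clearly $p(A)\le\binom k2$.

**(17) Theorem.** *The vectors $\chi(M(c')\setminus A)$ span an affine space of dimension at most $p(A)$. For every graph $(R,A)$, there is an instance in which the dimension is at least $p(A)/6$. If $(R,A)$ is complete, there is an instance with dimension $\binom k2$ and with $2^{k-1}$ distinct vectors.*

By contrast, the incidence vectors of the minimum cuts separating subsets of $k$ terminals can have rank exponential in $k$ [12]. The upper bound in (17) follows from (1) and the next lemma, which is an instance of Abhyankar's inequality [1].

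**(18) Lemma.** *Let $\mathcal X$ be a family of even subsets of $V$, and suppose that $p$ pairs of vertices are contained in members of $\mathcal X$. Then the vectors $\chi(M_X)-\chi(M_\emptyset)$, for $X\in\mathcal X$, span a space of dimension at most $p$.*

**Proof.** Put $B=T^{-1}$ and $g_X=\operatorname{Pf}B[X]$. By (5) and (6),
$$\lambda(g_X)=\chi(M_X)-\chi(M_\emptyset).$$
Suppose that these vectors are linearly independent for $X_1,\dots,X_s$. Then distinct monomials in $g_{X_1},\dots,g_{X_s}$ have distinct values of $\lambda$, and hence distinct degrees. A nontrivial rational linear combination of these monomials has a unique term of greatest degree, so by (4) it is nonzero.

Thus $g_{X_1},\dots,g_{X_s}$ are algebraically independent over $\mathbb Q$. They lie in a field generated by $p$ entries of $B$, so $s\le p$.

**Proof of (17).** It remains to construct the examples. To $(R,A)$ add a vertex $r'$ and an edge $rr'$ of weight zero for each $r\in R$. Join the new vertices by a complete graph $K'$, with independent weights uniformly distributed in $[0,1]$.

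For $X=V(N)$, the optimum of $(G-A)-X$ consists of the edges $rr'$ with $r\notin X$, together with an optimal perfect matching of the copies of $X$. For $X=\emptyset$, it contains no edge of $K'$. If $(R,A)$ is complete, every even $X\subseteq R$ occurs, and the two-element sets give $\binom k2$ independent differences.

In general, each pair $\{a,b\}$ counted by $p(A)$ lies in some $V(N)$ with $|N|\le2$. By symmetry, the corresponding optimum contains $a'b'$ with probability at least $1/3$. For some choice of weights, therefore, these optima together use at least $p(A)/3$ edges of $K'$. Each uses at most two. We can thus select at least $p(A)/6$ of them in succession, each using an edge of $K'$ not used by its predecessors. Their differences from the optimum for $X=\emptyset$ are linearly independent.

## 7. Changing all the weights at a vertex

The setting of [6] allows $A$ to contain all of $\delta(u)$. Then $k$ may equal $n$, and (7) gives no information. Nevertheless, one such vertex can be accommodated.

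**(19) Theorem.** *Let $A=\delta(u)\cup A'$, where $A'$ has $\ell\ge0$ ends, none equal to $u$. Then the number of live edges is at most*
$$\tfrac32\bigl((\ell+1)(n-1)-1\bigr).$$

We use a known consequence of Edmonds' algorithm [8]; see Gabow and Sankowski [11]. In the language of [6], one shrinking family describes all the optimal matchings which miss a single vertex. We include a proof of the form we need.

**(20) Lemma.** *Let $H$ be a weighted graph such that, for every vertex $z$, the graph $H-z$ has a unique optimal perfect matching $N_z$. There are disjoint edge sets $C_1,\dots,C_q$, each of odd size at least three, such that*
$$\sum_i(|C_i|-1)=|V(H)|-1$$
*and every $N_z$ consists of exactly $\frac12(|C_i|-1)$ edges from each $C_i$.*

**Proof.** We use induction, the case of one vertex being trivial. By the argument of (3), for $z\ne z'$ the set $N_z\triangle N_{z'}$ is a single path of even length from $z$ to $z'$.

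Choose an edge $j=vw$ maximizing $c_j+c(N_v)+c(N_w)$. Together with $N_v\triangle N_w$ it forms an odd polygon $P$. Put $S=V(P)$ and $N^*=N_v\cap N_w$, so that $N^*$ is a perfect matching of $H-S$.

For $x\in S$, let $N'_x$ be $N^*$ together with the perfect matching of $P-x$. For every edge $j'=xy$ of $P$,
$$c_{j'}+c(N'_x)+c(N'_y)=c(E(P))+2c(N^*)=c_j+c(N_v)+c(N_w).$$
The choice of $j$ implies that $N'_x=N_x$ for all $x\in S$.

Now let $z\notin S$. Follow $N_z\triangle N_v$ from $z$ until it first meets $S$, at $x$ say. The matchings $N_v$ and $N_x$ agree outside $\gamma(S)$, so this subpath lies in $N_z\triangle N_x$. Since it joins $z$ to $x$, it is all of $N_z\triangle N_x$. Thus $N_z$ and $N_x$ agree on $\gamma(S)$. It follows that, for every vertex $z$, $N_z$ contains $\frac12(|S|-1)$ edges of $P$.

Form $H\times S$. To the weight of each edge of $\delta(S)$ with end $x\in S$, add the weight of the perfect matching of $P-x$. For $z\notin S$, every perfect matching of $(H\times S)-z$ extends through $P$ to a perfect matching of $H-z$ of the same weight. Hence $N_z\setminus E(P)$ is its unique optimum. When the pseudo vertex $S$ is deleted, the unique optimum is $N^*$. Apply induction to $H\times S$, and adjoin $E(P)$ to the resulting family.

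**Proof of (19).** By (1), each live edge belongs to some $M_{X\cup\{u,z\}}$, where $X\subseteq V(A')$ is even and $z\notin X\cup\{u\}$.

Fix $X$, and apply (20) to $H=K-X-u$. Put $E_X=\bigcup_iC_i$, and let $\Lambda_X$ be the span of the vectors $\chi(N_z)-\chi(N_{z'})$. The vectors $\chi(N_z)$ are affinely independent, because their vectors of vertex degrees are. Hence $\dim\Lambda_X=|V(H)|-1$. Comparing dimensions and using (20), we obtain
$$\Lambda_X=\{x:\ x_j=0\text{ for }j\notin E_X,\ \ x(C_i)=0\text{ for all }i\}.$$
For $F\subseteq E_X$, the projection of $\Lambda_X$ onto the coordinates in $F$ therefore has dimension

$$|F|-|\{i:C_i\subseteq F\}|\ge\tfrac23|F|. \tag{21}$$

List the sets $X$ in any order, and let $F_X$ consist of the edges of $E_X$ which belong to no earlier $E_Y$. All earlier spaces $\Lambda_Y$ vanish on $F_X$. By (21), adding $\Lambda_X$ to their sum raises its dimension by at least $\frac23|F_X|$. Thus $\Lambda=\sum_X\Lambda_X$ satisfies
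$$\dim\Lambda\ge\tfrac23\Bigl|\bigcup_XE_X\Bigr|.$$

Every pair contained in a set $X\cup\{u,z\}$ meets $V(A')\cup\{u\}$. By (18), the vectors $\chi(M_{X\cup\{u,z\}})-\chi(M_\emptyset)$ span a space of dimension at most $(\ell+1)(n-1)$. This space contains $\Lambda$ properly, since $M_\emptyset$ covers $u$ and the other matchings do not. Hence $\dim\Lambda\le(\ell+1)(n-1)-1$, and the theorem follows.

**(22)** *One vertex and two vertices.* For $\ell=0$, the bound is attained when $G-u$ is a union of triangles sharing one vertex and $u$ is joined to every other vertex.

There is no comparable result for two vertices. Take $G$ complete and $A=\delta(u_1)\cup\delta(u_2)$. In $G-u_1-u_2$, give a perfect matching $M$ weight zero and every other edge weight $-1$. Forcing $u_1u_2$ shows that the edges of $M$ are live. For $vw\notin M$, force $u_1,u_2$ to take the $M$-partners of $v,w$. The unique optimum of the remainder then contains $vw$. Thus every edge outside $A$ is live.

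## 8. Some results on bipartite graphs

Let $\nu$ be the maximum size of a matching in $A$. If $G$ is bipartite, then by König's theorem $\nu$ is the least size of a set $U$ covering $A$.

**(23) Theorem.** *There is a function $g$ such that, whenever $G$ is bipartite, all but at most $g(k)$ vertices meet at most $\nu+1$ live edges. For every fixed bipartite graph $(R,A)$, the maximum number of live edges in a bipartite instance on $n$ vertices ($n$ even, parallel edges allowed) is*
$$\tfrac12(\nu+1)n+O_k(1).$$

This is analogous to Bodwin's theorem [4] that a fixed number of directed shortest paths can be preserved with $O(n)$ arcs, with a leading constant independent of the number of paths.

**Proof.** Let $V_1,V_2$ be the sides of $G$. In (2), add artificial edges only between the sides, so that $K$ is complete bipartite. We consider *balanced* sets $X\subseteq R$, those having equally many vertices on each side. For these, $M_X$ exists and (3) holds. A *dual solution for $X$* is a vector $y$ such that $y_a+y_b\ge c_{ab}$ for all edges of $K-X$, with equality on $M_X$.

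**(24)** *If $X,Y$ are balanced and $|X\triangle Y|=2$, they have dual solutions which agree outside $R$.*

In $K-(X\cap Y)$, maximize $c\cdot x$ over $x\ge0$, requiring $x(\delta(v))=\frac12$ at the two vertices of $X\triangle Y$ and $x(\delta(v))=1$ elsewhere. If the first two equations are relaxed to $0\le x(\delta(v))\le1$, the resulting polytope is integral by total unimodularity. Counting the two sides shows that its vertices are perfect matchings of $K-X$ or of $K-Y$.

Each feasible $x$ is therefore a convex combination of such matchings, with total coefficient $\frac12$ on each kind. Hence $\frac12(\chi(M_X)+\chi(M_Y))$ is optimal. An optimal solution of the dual program is tight on both matchings, which proves (24).

By (3), each $M_X\triangle M_Y$ consists of at most $k/2$ paths. Call distinct vertices $v,v'\notin R$ *twins* if they are on the same side and, for all balanced $X,Y$, either they lie on the same path of $M_X\triangle M_Y$ or neither lies on any path. By the pigeonhole principle, at most
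$$g(k)=k+2(k+1)^{4^k}$$
vertices have no twin.

Suppose that $v$ has a twin $v'$. For balanced $X$, put
$$I_X=\{y_{v'}-y_v:\ y\text{ is a dual solution for }X\}.$$
This is an interval with more than one point. Indeed, since $M_X$ is the unique optimum, strict complementarity gives a dual solution tight only on $M_X$. We may then vary $y_v$ slightly, making the opposite change at the partner of $v$.

**(25)** *If $M_X$ and $M_Y$ differ at $v$, then $I_X$ and $I_Y$ share at most one point.*

The vertices $v,v'$ are joined by a subpath $P$ of $M_X\triangle M_Y$. It has even length and avoids $X\cup Y$. By symmetry, assume that it begins at $v$ with an edge of $M_X$. Put
$$\mu=c(E(P)\cap M_Y)-c(E(P)\cap M_X).$$
Summing the dual constraints along $P$ gives $\mu\le y_{v'}-y_v$ for every dual solution for $X$, and $\mu\ge y_{v'}-y_v$ for every dual solution for $Y$. This proves (25).

Now suppose that $v$ meets $s$ live edges. Choose matchings $N_1,\dots,N_s\subseteq A$ such that, with $X_i=V(N_i)$, the matchings $M_{X_i}$ use these $s$ different edges. By (25), we may number them so that $I_{X_1},\dots,I_{X_s}$ occur from left to right.

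The set $N_1\triangle N_s$ has at most $\nu$ path components, since they are vertex-disjoint and each contains an edge of $A$. Exchanging along them one at a time gives balanced sets
$$X_1=Y_0,\ Y_1,\ \dots,\ Y_h=X_s,\qquad h\le\nu,$$
with $|Y_{i-1}\triangle Y_i|=2$. By (24), consecutive intervals $I_{Y_i}$ meet. Their union is thus an interval containing $I_{X_1}$ and $I_{X_s}$, and hence containing every $I_{X_i}$.

Each $I_{X_i}$ consequently shares more than one point with some $I_{Y_j}$. By (25), $M_{X_i}$ and $M_{Y_j}$ agree at $v$. Hence $s\le h+1\le\nu+1$. Applying (7) to the exceptional vertices gives the upper bound on the total number of live edges.

For the lower bound, let $n=2d\ge2k$. Take a complete bipartite graph on $a_1,\dots,a_d$ and $b_1,\dots,b_d$, giving $a_ib_j$ weight $ij$. Add a copy of $A$ as parallel edges, placing a maximum matching of $A$ on the pairs $a_ib_{d+1-i}$ for $1\le i\le\nu$. When exactly the first $h$ of these edges are forced, the rearrangement inequality shows that the unique optimum of the remainder is
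$$\{a_{i+h}b_i:1\le i\le d-h\}.$$
For $0\le h\le\nu$, these matchings are disjoint and together contain $\frac12(\nu+1)(n-\nu)$ edges. This proves (23).

**(26)** *General graphs.* The bound $\nu+1$ fails without bipartiteness. With $k=2\nu+1$, the example in (9) has $2\nu+1$ live edges at every vertex outside $R$. We leave open whether, in every graph, all but a number of vertices bounded in terms of $k$ meet at most $2\nu+1$ live edges.
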